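\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\Cb}{\mathcal{C}_{\mathrm{box}}}
\newcommand{\Ct}{\mathcal{C}_{\mathrm{tot}}}
\DeclareMathOperator{\sgn}{sgn}

\title{Comparing Compositions of Linear Contracts:\\
Undecidability with One Internal Scalar Signal}
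\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contract-based design relies on composing specifications and comparing the
results. For contracts given by linear time-invariant (LTI) inequalities,
Sharf, Besselink and Johansson showed that linear programming decides, under an
extendibility assumption, whether a composition refines a single contract. In
this paper, we prove that no algorithm can make the comparison in the other
direction. We construct one fixed cascade of two LTI contracts, with scalar
input, output and internal signal, for which it is undecidable whether a given
LTI contract refines it, whether another cascade refines it, and whether a given
finite impulse response filter satisfies it. For a second family of cascades,
with bounded scalar signals, it is undecidable whether a valid vertical contract
holds with equality. With two internal signals, one of them unbounded, it is
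undecidable whether a composition is equivalent to any LTI contract. All of these
cascades have extendable constraints and a fixed, although large, depth. The
proofs rest on a result about the $\ell_1$ norm of coefficients: there is a fixed
rational polynomial $b$ for which it is undecidable, given a rational polynomial
$a$ of bounded degree, whether $\|aq\|\le\|bq\|+\|q\|$ holds for all real
polynomials $q$. Lastly, we show that this inequality can be tested up to any
positive margin.
\end{abstract}

\noindent\textbf{Keywords:} Formal methods, contracts, modular design,
undecidability, zonotope containment, latent variables

\section{Introduction}\label{sec.Intro}

A contract describes a component by what it assumes about its input and what it
guarantees about its output. When components are interconnected, their contracts
are composed, and the signals passing between them disappear from the interface.
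In a hierarchical design, the composition is then treated as a contract in its
own right. One may wish to replace the subsystem by a single component, to
compare it with a different architecture, or to summarise it by a simpler
contract. In this paper, we show that the exact versions of these tasks are
undecidable for contracts defined by linear inequalities, already for two
components in cascade.

\subsection{Background}

The general theory of contracts is presented by \citet{Benveniste2018}. Contracts
defined by linear time-invariant (LTI) inequalities were introduced for
discrete-time control systems by \citet{SharfADHS,SharfPerturbed}, together with
linear programming (LP) tests for satisfaction and refinement. Our starting
point is the work of \citet{Sharf2022}. They define the composition
$\bigotimes_i\C_i$ of a network of contracts in terms of its external signals
only. They then decide \emph{vertical contracts}
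$\bigotimes_i\C_i\preccurlyeq\Ct$ by LP, provided that the constraints are
extendable and the network has no algebraic loops. In their result, the
composition appears only on the left of the refinement sign.

There are reasons to hope that this restriction can be lifted. For linear
time-invariant \emph{equations}, internal signals can always be eliminated
\citep{Willems1991}; see \citet{Shali2022} for series composition of contracts
described by linear systems. For \emph{memoryless} linear inequalities,
elimination is the projection of a polyhedron, and polyhedral contracts are
supported by software \citep{Incer2023}. Inequalities with memory are less well
understood. For example, \citet{Borisevich2026} recently gave a counterexample
to a Farkas lemma conjectured for them by ten Dam and Nieuwenhuis.

The closest lower bounds that we know concern containment of polytopes in finite
dimension. Containment of zonotopes is coNP-complete \citep{Kulmburg2021}, and
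non-containment is W[1]-hard with respect to the dimension \citep{Froese2025}.
Control invariance of a polytope given by half-spaces is also coNP-complete
\citep{Villanueva2026}. These problems are all decidable, and in practice
containment is often certified by LP-based sufficient conditions
\citep{Sadraddini2019}. Undecidability is known for piecewise-linear and
saturated dynamics \citep{Koiran1994,Siegelmann1995}, for linear systems with
non-convex input sets \citep{Fijalkow2019}, for stability of linear model
predictive control \citep{Lofberg2026}, and for polyhedral invariants of
branching programs \citep{Monniaux2026}. Each of those settings has a nonlinear
update or a discrete choice with which to simulate a machine. A composition of
LTI contracts has neither, and its guarantees form a convex set.

\subsection{Contributions}

We prove that the result of \citet{Sharf2022} cannot be extended to a composition
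on the right of the refinement sign, even if that composition hides just one
scalar signal. More precisely, we obtain the following.
\begin{itemize}
\item There is a fixed cascade $\C_\star$ of two LTI contracts with scalar
signals such that $\Ct\preccurlyeq\C_\star$ is undecidable for LTI contracts
$\Ct$. So are refinement of $\C_\star$ by another cascade, and satisfaction of
$\C_\star$ by a finite impulse response (FIR) filter (Theorem~\ref{thm.Refine}).
\item For cascades with bounded scalar signals for which
$\C_1\otimes\C_2\preccurlyeq\Ct$ is known to hold, it is undecidable whether the
two sides are equivalent (Theorem~\ref{thm.Exact}).
\item With two internal signals, one of them unbounded, it is undecidable
whether a cascade is equivalent to some LTI contract. This holds even if the
only alternative is that every LTI summary with the same assumptions is
infinitely conservative (Theorem~\ref{thm.Elim}).
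\end{itemize}
All instances have extendable constraints, so LP decides which LTI contracts
with the same assumptions they refine. The depth of the contracts is a fixed
constant, which we do not attempt to make small.

The three results follow from Theorem~\ref{thm.Poly}, which states that the
inequality $\|aq\|\le\|bq\|+\|q\|$, required for all polynomials $q$, is
undecidable. Geometrically, containment of time-invariant zonotopes of scalar
signals is undecidable, even when the outer one is fixed. To our knowledge, none
of these problems was previously known to be undecidable. The simulation of
machines by piecewise-linear maps and the description of zonotopes by support
functions are classical. The new part is the passage from the former to two
scalar convolutions.

Section~\ref{sec.Background} recalls contracts and counter machines, and
Section~\ref{sec.Problem} states the problems and their dual form.
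Section~\ref{sec.Poly} treats the polynomial inequality, which
Section~\ref{sec.Cascades} applies to contracts. Section~\ref{sec.Margin}
considers verification with a margin and gives an example.

\paragraph{Notation}
We write $\N=\{0,1,\ldots\}$ and let $\Sig^n$ be the set of signals $\N\to\R^n$.
The set of scalar signals bounded by one is
$\B=\{v\in\Sig^1:|v(k)|\le1,\ \forall k\}$. For a vector $x$, $|x|$ is its
maximum norm and $x_+$ is its entrywise positive part. For a matrix, $|\cdot|$ is
the induced norm. The coefficients of a polynomial $p\in\R[z]$ are denoted $p_i$,
with $p_i=0$ for $i<0$ and $i>\deg p$, and $\|p\|=\sum_i|p_i|$. For $v\in\Sig^1$,
we put $(p*v)(k)=\sum_ip_iv(k-i)$, where $v$ is taken to be zero at negative
times. An inequality containing a free polynomial $q$ is called \emph{valid} if
it holds for all $q\in\R[z]$.

\section{Background}\label{sec.Background}

This section recalls the notions from contract theory and computability that we
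use.

\subsection{Contracts and Cascade Composition}

We follow \citet{Sharf2022}. Their assumptions may have memory and may depend on
past outputs. As we prove lower bounds, we can work with the subclass in which
they do neither.

\begin{definition}
A \emph{contract} with input $d\in\Sig^{n_d}$ and output $y\in\Sig^{n_y}$ is a
pair $\C=(\D,\Omega)$ of assumptions $\D\subseteq\Sig^{n_d}$ and guarantees
$\Omega\subseteq\Sig^{n_d}\times\Sig^{n_y}$. It is \emph{LTI of depth $m$} if $\D$
requires $d(k)$ to lie in a fixed polyhedron for all $k$, and
\[
\Omega=\Big\{(d,y):\ \sum_{r=0}^mG_r
\begin{bmatrix}d(k-r)\\y(k-r)\end{bmatrix}\le\gamma,\ \forall k\ge m\Big\}
\]
for some matrices $G_r$ and a vector $\gamma$. In decision problems, all data are
rational.
\end{definition}

A constraint with a shorter memory, such as $|y(k)|\le1$ for all $k\ge0$, is
expressed at depth $m$ by repeating it at each position of the window
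$k-m,\ldots,k$.

\begin{definition}
A system $\Pi$, mapping each input $d$ to a set $\Pi(d)$ of outputs,
\emph{satisfies} $\C$, written $\Pi\vDash\C$, if $(d,y)\in\Omega$ whenever
$d\in\D$ and $y\in\Pi(d)$. The contract $\C$ \emph{refines} $\C'=(\D',\Omega')$,
written $\C\preccurlyeq\C'$, if $\D\supseteq\D'$ and every $(d,y)\in\Omega$ with
$d\in\D'$ lies in $\Omega'$. Two contracts are \emph{equivalent}, written
$\C\equiv\C'$, if each refines the other.
\end{definition}

For two components in series, the composition of \citet{Sharf2022} reads as
follows.

\begin{definition}
Let $\C_1=(\D_1,\Omega_1)$ have input $d$ and output $v$, and let
$\C_2=(\D_2,\Omega_2)$ have input $v$ and output $y$. The \emph{cascade}
$\C_1\otimes\C_2=(\D_\otimes,\Omega_\otimes)$, with internal signal $v$, is given
by
\begin{align*}
\D_\otimes&=\{d\in\D_1:\ v\in\D_2\text{ whenever }(d,v)\in\Omega_1\},\\
\Omega_\otimes&=\{(d,y):\ (d,v)\in\Omega_1\text{ and }(v,y)\in\Omega_2
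\text{ for some }v\}.
\end{align*}
\end{definition}

We want our lower bounds to hold for contracts that never run into a dead end.
Call a trajectory on the times $0,\ldots,k$ \emph{admissible} for an LTI contract
if it obeys each scalar inequality of the contract that involves only those
times.

\begin{definition}
An LTI contract is \emph{receptive} if, for every admissible trajectory on
$0,\ldots,k-1$ (empty if $k=0$) and every value $d(k)$ allowed by the
assumptions, some value $y(k)$ keeps the trajectory admissible. A cascade is
\emph{receptive} if both of its contracts are receptive, $\D_1=\B$, and the
inequalities defining $\D_2$ are among the guarantees of $\C_1$.
\end{definition}

\begin{remark}\label{rem.Forward}
In a receptive cascade, $\D_\otimes=\B$, and every finite trajectory $(d,v,y)$
that is admissible for both contracts can be continued forever. This is the
extendibility on which the LP method of \citet{Sharf2022} relies. Indeed, let
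$\Ct$ be an LTI contract with assumptions $\B$. Deleting the first sample of an
infinite admissible trajectory gives another one, so the guarantees of $\Ct$
need only be checked on their first window. Hence
$\C_1\otimes\C_2\preccurlyeq\Ct$ is decided by maximising each of these
guarantees over the finite admissible trajectories, which is an LP.
\end{remark}

\subsection{Counter Machines}

A counter machine has finitely many counters with values in $\N$ and finitely
many instructions. An instruction either increments a counter and jumps, or
tests a counter, jumping to one instruction if it is zero, and otherwise
decrementing it and jumping to another. Such machines compute all partial
recursive functions \citep{Minsky1967}.

Throughout, $H\subseteq\{1,2,\ldots\}$ is the set of indices of halting Turing
machines. A decision problem is \emph{$\Pi^0_1$-complete} if its negative
instances are recursively enumerable and the question ``$n\notin H$?'' reduces to
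it by a computable map. Such a problem is undecidable, and its positive instances
are not recursively enumerable.

We use counter machines only through the next lemma. It combines a standard
piecewise-linear simulation, in the spirit of \citet{Koiran1994} and
\citet{Siegelmann1995}, with the device of isolating an integer point of a
parabola by a half-plane, which is also used by \citet{Monniaux2026}. The proof
is in Appendix~\ref{app.Orbit}.

\begin{lemma}\label{lem.Orbit}
There are rational matrices $A,B,C$ with $|A|+|B||C|\le\frac12$ and
$|B|\le\frac12$, and a rational vector $\xi^0$ with $|\xi^0|\le1$, having the
following properties. Let $\Phi(\xi)=A\xi+B(C\xi)_+$ and
$\xi^{t+1}=\Phi(\xi^t)$. Then all entries of all $\xi^t$ lie in $[0,1]$, and for
every integer $n\ge1$,
\[
n\in H\iff 2n\,\xi^t_1-\xi^t_2-(n^2-1)\,\xi^t_3>0\ \text{ for some }t\in\N.
\]
\end{lemma}

\section{Problem Formulation}\label{sec.Problem}

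This section states three problems about compositions, and then introduces the
contracts used to study them.

\subsection{Refinement, Exactness and Elimination}

The first problem asks whether a subsystem may be replaced without weakening any
of its guarantees.

\begin{problem}\label{prob.Refine}
Given a cascade of LTI contracts, decide whether it is refined by a given LTI
contract, or by another given cascade.
\end{problem}

The second asks whether a vertical contract loses any information.

\begin{problem}\label{prob.Exact}
Given LTI contracts with $\C_1\otimes\C_2\preccurlyeq\Ct$, decide whether
$\C_1\otimes\C_2\equiv\Ct$.
\end{problem}

The third asks whether the internal signals can be eliminated.

\begin{problem}\label{prob.Elim}
Given a cascade of LTI contracts, decide whether it is equivalent to an LTI
contract of some depth.
\end{problem}

\subsection{Filter Contracts and Duality}

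Our main instances are built from two kinds of contract with scalar input and
output. The first is $\Cb=(\B,\Sig^1\times\B)$, which states that the output is
bounded by one if the input is. The second states that the component is an FIR
filter up to a tolerance. For a fixed depth $m$, a polynomial $p$ of degree at
most $m$ and $\varepsilon\ge0$, it is
\[
\C(p,\varepsilon)=\big(\B,\ \{(v,y):|y(k)-(p*v)(k)|\le\varepsilon,\
\forall k\ge m\}\big).
\]
The cascade $\Cb\otimes\C(p,\varepsilon)$ is receptive. It guarantees that the
output is within $\varepsilon$ of a filtered bounded signal. The next lemma is
the usual support-function test for zonotopes, applied on every finite horizon.

\begin{lemma}\label{lem.Dual}
Let $a,b$ be polynomials of degree at most $m$, and let $\varepsilon\ge0$. The
following are equivalent:
\begin{itemize}
\item[i)] For every $d\in\B$ there is $v\in\B$ with
$|(a*d)(k)-(b*v)(k)|\le\varepsilon$ for all $k\ge m$.
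\item[ii)] The inequality $\|aq\|\le\|bq\|+\varepsilon\|q\|$ is valid.
\end{itemize}
If they fail, then i) fails for a finitely supported $d$.
\end{lemma}

\begin{proof}
For $\ell\in\N$ and $\deg p\le m$, let $Z_\ell(p,\varepsilon)\subset\R^{\ell+1}$
consist of the vectors $\big((p*v)(m+\ell-i)+e_i\big)_{i=0}^\ell$ with $v\in\B$
and $|e_i|\le\varepsilon$. This set is compact and convex. If $\deg q\le\ell$,
then
\[
\sum_{i=0}^\ell q_i\,(p*v)(m+\ell-i)=\sum_{j=0}^{m+\ell}(pq)_j\,v(m+\ell-j),
\]
so the support function of $Z_\ell(p,\varepsilon)$ at $(q_0,\ldots,q_\ell)$
equals $\|pq\|+\varepsilon\|q\|$. Thus ii) holds if and only if
$Z_\ell(a,0)\subseteq Z_\ell(b,\varepsilon)$ for all $\ell$.

If the inclusion fails for some $\ell$, take $d\in\B$ producing a point of
$Z_\ell(a,0)\setminus Z_\ell(b,\varepsilon)$, and set it to zero after time
$m+\ell$. This $d$ violates i). If all inclusions hold, then for each $d\in\B$
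and each $\ell$, some $v_\ell\in\B$ meets the bound in i) for $m\le k\le m+\ell$.
A subsequence of the $v_\ell$ converges pointwise, and its limit meets the bound
for all $k\ge m$.
\end{proof}

\section{An Undecidable Inequality between Polynomials}\label{sec.Poly}

In this section, we prove the following result.

\begin{theorem}\label{thm.Poly}
There exist $m\ge1$ and $b\in\Q[z]$ of degree at most $m$ such that the following
problem is $\Pi^0_1$-complete: given $a\in\Q[z]$ of degree at most $m$, decide
whether
\begin{equation}\label{eq.Main}
\|aq\|\le\|bq\|+\|q\|,\qquad\forall q\in\R[z].
\end{equation}
\end{theorem}

By comparison, the Euclidean inequality $\|aq\|_2^2\le\|bq\|_2^2+\|q\|_2^2$ is
valid exactly when $|a|^2\le|b|^2+1$ on the unit circle, which is decidable.

The proof has three steps. We first construct a signed sum of absolute values of
linear forms in a vector signal, which takes a negative value exactly when
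$n\in H$. We then interleave the coordinates into one scalar signal. Finally, we
merge all terms of each sign.

\subsection{Vector Signals}

Fix the data of Lemma~\ref{lem.Orbit}. Let $x=(g,s,\xi,\eta,\zeta)\in\R^N$, where
$g$ and $s$ are scalars, $\xi$ has the dimension of $\xi^0$, and $\eta,\zeta$
have the dimension of $C\xi$. The gate $g$ switches the simulation on, and $s$
starts a run. The vectors $\eta,\zeta$ represent the positive and negative parts
of $C\xi$ by complementarity, as is customary for hybrid systems
\citep{Heemels2001}. On two consecutive values $x,x'$, we consider the following
conditions, for all indices $i,j$:
\begin{subequations}\label{eq.Rules}
\begin{align}
&g'\,(\xi'-A\xi-B\eta-s\xi^0)_i=0,\qquad g'\,(\eta-\zeta-C\xi)_j=0,
\label{eq.RuleDyn}\\
&g'\eta_j\ge0,\qquad g'\zeta_j\ge0,\qquad g's\ge0,\label{eq.RuleSign}\\
&g'\,(g+2\xi'_i)\ge0,\qquad g'\,(g-2\xi'_i)\ge0,\label{eq.RuleGate}\\
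&\eta_j\zeta_j=0,\qquad s\,\xi_i=0.\label{eq.RuleComp}
\end{align}
\end{subequations}
We split each equation $\varphi\psi=0$ into $\varphi\psi\ge0$ and
$\varphi\cdot(-\psi)\ge0$. Then \eqref{eq.Rules} is a finite list of conditions
$\varphi\psi\ge0$, where $\varphi,\psi$ are rational linear forms in $(x,x')$.
Summing over this list, define the penalty
\[
\pi(x,x')=\sum_{(\varphi,\psi)}\big(|\varphi|+|\psi|-|\varphi+\psi|\big).
\]
A summand equals $0$ if $\varphi\psi\ge0$, and $2\min\{|\varphi|,|\psi|\}$
otherwise.

For $n\ge1$, let $(\theta_1,\theta_2,\theta_3)=(2n,1,n^2-1)/(n^2+2n)$. These
weights are non-negative and sum to one. Define
$\lambda_n(\xi)=\theta_1\xi_1-\theta_2\xi_2-\theta_3\xi_3$ and the reward
\[
h_n(x)=|\lambda_n(\xi)|+\theta_1\big(|g|-|g-\xi_1|\big)
-\theta_2|\xi_2|-\theta_3|\xi_3|.
\]
Lastly, put $f_n(x,x')=6\pi(x,x')-h_n(x)$, and for a finitely supported signal
$x:\Z\to\R^N$, let
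\[
F_n(x)=\sum_{t\in\Z}f_n\big(x(t),x(t+1)\big).
\]

\begin{lemma}\label{lem.Vector}
For every $n\ge1$, the following hold for finitely supported signals:
\begin{itemize}
\item[i)] If $n\notin H$, then $F_n(x)\ge0$ for all $x$.
\item[ii)] If $n\in H$, then $F_n(x)<0$ for some $x$ with non-negative entries.
\item[iii)] If $x$ has non-negative entries, and all but at most one of its $N$
coordinates vanish identically, then $F_n(x)=0$.
\end{itemize}
\end{lemma}

For part i), we must show that violating \eqref{eq.Rules} never earns more
reward than it costs. We do so with a storage function in the sense of
\citet{Willems1972}. Let $\mathcal R=\{\kappa\xi^t:\kappa\ge0,\ t\in\N\}$, let
$\rho(\xi)=\inf_{\bar\xi\in\mathcal R}|\xi-\bar\xi|$, and define
\[
V(x)=\min\big\{|g|,\ \rho(\sgn(g)\,\xi)\big\}.
\]

\begin{lemma}\label{lem.Storage}
For all $x,x'\in\R^N$, we have $V(x')\le\frac12V(x)+\frac32\pi(x,x')$.
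\end{lemma}

\begin{proof}
Put $\delta=\pi(x,x')/2$. Each listed pair satisfies $\varphi\psi\ge0$ or
$\min\{|\varphi|,|\psi|\}\le\delta$. As $V$ and $\pi$ are even functions, we may
assume $g'\ge0$. If $g'\le\delta$, then $V(x')\le\delta$ and we are done. We thus
assume $g'>\delta$, so that $\psi\ge-\delta$ for every listed pair $(g',\psi)$.

By \eqref{eq.RuleSign} and \eqref{eq.RuleComp},
$|\min\{\eta_j,\zeta_j\}|\le\delta$. By \eqref{eq.RuleDyn},
$|\eta-\zeta-C\xi|\le\delta$. The identity
$\eta_j-(\eta_j-\zeta_j)_+=\min\{\eta_j,\zeta_j\}$ therefore gives
$|\eta-(C\xi)_+|\le2\delta$. Using \eqref{eq.RuleDyn} again, and
$|B|\le\frac12$, we obtain
\begin{equation}\label{eq.Near}
|\xi'-\Phi(\xi)-s\xi^0|\le2\delta.
\end{equation}
The map $\Phi$ is $\frac12$-Lipschitz and positively homogeneous. Hence
$\Phi(\mathcal R)\subseteq\mathcal R$ and $\rho(\Phi(\xi))\le\frac12\rho(\xi)$.
If $|s|\le\delta$, then \eqref{eq.Near} yields
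\begin{equation}\label{eq.Contract}
\rho(\xi')\le\tfrac12\rho(\xi)+3\delta.
\end{equation}
If $|s|>\delta$, then $s>0$ by \eqref{eq.RuleSign} and $|\xi|\le\delta$ by
\eqref{eq.RuleComp}. In that case $s\xi^0\in\mathcal R$ and
$|\Phi(\xi)|\le\delta/2$, so \eqref{eq.Contract} again follows from
\eqref{eq.Near}.

Finally, \eqref{eq.RuleGate} gives $2|\xi'|\le g+\delta$. As $0\in\mathcal R$, we
get $\rho(\xi')\le\frac12g_++\frac12\delta$. Together with \eqref{eq.Contract},
this shows
\[
V(x')\le\rho(\xi')\le\tfrac12\min\{g_+,\rho(\xi)\}+3\delta
\le\tfrac12V(x)+3\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.Vector}]
For i), let $n\notin H$. We claim that $h_n\le2V$. First, the triangle inequality
gives
\[
h_n(x)\le\theta_1\big(|\xi_1|+|g|-|g-\xi_1|\big)\le2|g|.
\]
Second, $|g|-|g-\xi_1|\le|\xi_1|$ gives $h_n(x)\le\bar h(\xi)$, where
\[
\bar h(\xi)=|\lambda_n(\xi)|+\theta_1|\xi_1|-\theta_2|\xi_2|-\theta_3|\xi_3|.
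\]
The function $\bar h$ is even and $2$-Lipschitz. By Lemma~\ref{lem.Orbit}, every
$\xi\in\mathcal R$ has non-negative entries and $\lambda_n(\xi)\le0$, so
$\bar h=|\lambda_n|+\lambda_n=0$ on $\mathcal R$. Thus
$\bar h(\xi)\le2\min\{\rho(\xi),\rho(-\xi)\}$, which proves the claim. Summing
Lemma~\ref{lem.Storage} along a finitely supported signal gives
$\sum_tV(x(t))\le3\sum_t\pi(x(t),x(t+1))$. Hence
$\sum_th_n(x(t))\le6\sum_t\pi(x(t),x(t+1))$, i.e., $F_n(x)\ge0$.

For ii), choose $\tau$ with $\lambda_n(\xi^\tau)>0$. Define
\[
x(-1)=(2,1,0,0,0),\qquad
x(t)=\big(2,\,0,\,\xi^t,\,(C\xi^t)_+,\,(-C\xi^t)_+\big)\quad(0\le t\le\tau),
\]
and $x(t)=0$ at all other times. Every $x(t)$ is non-negative and satisfies
\eqref{eq.RuleComp}. The other conditions in \eqref{eq.Rules} matter only if
$g'\ne0$, that is, for the pairs $(x(t),x(t+1))$ with $-2\le t<\tau$. For $t=-2$,
they hold because $x=0$ and $\xi'=0$. For $t=-1$, they hold because $\xi'=s\xi^0$
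and $|\xi^0|\le1$. For $t\ge0$, they hold because $\xi^{t+1}=\Phi(\xi^t)$ and
$|\xi^{t+1}|\le1$. All penalties thus vanish. As $g\ge\xi_1$ and $\xi\ge0$ at all
times, each reward equals $|\lambda_n(\xi)|+\lambda_n(\xi)$. This is
non-negative, and it is positive at $t=\tau$. Hence $F_n(x)<0$.

For iii), direct substitution shows that $h_n$ vanishes on every coordinate
axis. The products in \eqref{eq.RuleComp} involve two different coordinates, so
they vanish. If $g$ is identically zero, all other products in \eqref{eq.Rules}
vanish too. If instead $g$ is the only non-zero coordinate, the only remaining
product is $g'g$, which is non-negative. In both cases, all penalties are zero.
\end{proof}

\subsection{Scalar Signals}

A time-invariant filter cannot tell which samples of an interleaved signal belong
to which coordinate. It therefore evaluates $F_n$ in every possible alignment.
We place the coordinates at positions with distinct differences, i.e., on a Sidon
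set \citep{Erdos1941}. Each wrong alignment then sees at most one coordinate, and
contributes nothing by Lemma~\ref{lem.Vector}~iii).

\begin{lemma}\label{lem.Scalar}
Given $n\ge1$, one can compute rational polynomials
$a^{(0)},\ldots,a^{(I-1)}$ and $b^{(0)},\ldots,b^{(M-1)}$ such that
\begin{equation}\label{eq.Many}
\sum_{i=0}^{I-1}\|a^{(i)}q\|\le\sum_{r=0}^{M-1}\|b^{(r)}q\|
\end{equation}
is valid if and only if $n\notin H$. The numbers $I$ and $M\ge2$, a bound on all
degrees, and the polynomials $b^{(r)}$ are independent of $n$. Moreover, some
$b^{(r)}$ is non-constant.
\end{lemma}

\begin{proof}
The penalty $\pi$ does not depend on $n$, and
\begin{align*}
-h_n(x)={}&|g-\xi_1|+|\xi_2|+|\xi_3|\\
&-\Big(|\lambda_n(\xi)|+\theta_1|g|+(1-\theta_1)|g-\xi_1|
+(1-\theta_2)|\xi_2|+(1-\theta_3)|\xi_3|\Big).
\end{align*}
Hence $f_n=\sum_{r<M}|\beta_r|-\sum_{i<I}|\alpha_i|$ for rational linear forms
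$\alpha_i,\beta_r$ in $(x,x')$, where only the $\alpha_i$ depend on $n$.

Let $T=2^{N+1}$. To a form $\varphi=\sum_{i=1}^N(c_ix_i+c_i'x_i')$ we attach the
polynomial $p_\varphi=\sum_{i=1}^N(c_iz^T+c_i')z^{2^i}$. Its degree is less than
$2T$, and it is non-constant if $\varphi\ne0$. We take $a^{(i)}=p_{\alpha_i}$ and
$b^{(r)}=p_{\beta_r}$. For a polynomial $q$ and $k\in\Z$, let
$X_k=(q_{k-2^i})_{i=1}^N$. Then $(p_\varphi q)_k=\varphi(X_{k-T},X_k)$, and so
\begin{equation}\label{eq.Phases}
\sum_r\|b^{(r)}q\|-\sum_i\|a^{(i)}q\|
=\sum_{k\in\Z}f_n(X_{k-T},X_k)=\sum_{\sigma=0}^{T-1}F_n(x^\sigma),
\end{equation}
where $x^\sigma(t)=X_{\sigma+tT}$. If $n\notin H$, this is non-negative by
Lemma~\ref{lem.Vector}~i).

If $n\in H$, take $x$ from Lemma~\ref{lem.Vector}~ii), shifted in time so that it
is supported on $t\ge1$. The numbers $2^1,\ldots,2^N$ are distinct modulo $T$, so
we can define a polynomial by $q_{tT-2^j}=x_j(t)$, with all other coefficients
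zero. Then $x^0=x$. For $\sigma\ne0$, the $i$-th coordinate of $x^\sigma$
vanishes identically unless $\sigma\equiv2^i-2^j\pmod T$ for some $j\ne i$. The
integers $2^i-2^j$ with $i\ne j$ are pairwise distinct and smaller than $T/2$ in
absolute value, so they are distinct modulo $T$. Thus at most one coordinate of
$x^\sigma$ is non-zero, and it is non-negative. By Lemma~\ref{lem.Vector}~iii),
the sum \eqref{eq.Phases} equals $F_n(x)<0$.
\end{proof}

\subsection{Merging the Filters}

It remains to shorten both sums in \eqref{eq.Many}. For $K\ge1$, every polynomial
has a unique decomposition $q=\sum_{\sigma<K}z^\sigma q^{(\sigma)}(z^K)$.
Separating exponents by their residue modulo $K$ gives
\begin{equation}\label{eq.Dilate}
\|p(z^K)\,q\|=\sum_{\sigma<K}\|p\,q^{(\sigma)}\|.
\end{equation}
Thus a valid inequality of the form \eqref{eq.Many} stays valid when $z$ is
replaced by $z^K$ in all $a^{(i)}$ and $b^{(r)}$. In the same way, if
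$p=\sum_{\sigma<K}z^\sigma p^{(\sigma)}(z^K)$, then
\begin{equation}\label{eq.Interleave}
\|p\cdot q(z^K)\|=\sum_{\sigma<K}\|p^{(\sigma)}q\|.
\end{equation}
These identities suffice for the left-hand side.

\begin{lemma}\label{lem.Left}
For arbitrary polynomials $a^{(i)},b^{(r)}$, let $a=\sum_{i<I}z^ia^{(i)}(z^I)$.
Then \eqref{eq.Many} is valid if and only if
$\|aq\|\le\sum_r\|b^{(r)}(z^I)\,q\|$ is valid.
\end{lemma}

\begin{proof}
If \eqref{eq.Many} is valid, the triangle inequality and \eqref{eq.Dilate} give
\[
\|aq\|\le\sum_i\|a^{(i)}(z^I)\,q\|\le\sum_r\|b^{(r)}(z^I)\,q\|.
\]
For the converse, substitute $q(z^I)$ for $q$ and use \eqref{eq.Interleave}.
\end{proof}

On the right-hand side, the triangle inequality points the wrong way, since the
interleaved filters may cancel each other. We compensate with a correction whose
only positive term is a multiple of $\|q\|$.

\begin{lemma}\label{lem.Right}
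Let $\tilde b=\sum_{r<M}z^rb^{(r)}(z^M)$ be non-zero, let $J$ be the set of
$j\in\{1,\ldots,\deg\tilde b\}$ not divisible by $M$, and let
\[
P(q)=\sum_{j\in J}\Big(4\|q\|-\|(1+z^j)q\|-\|(1-z^j)q\|\Big).
\]
Then $P(q(z^M))=0$ for all $q$, and the following inequality is valid:
\[
\sum_{r<M}\|b^{(r)}(z^M)\,q\|\le\|\tilde bq\|+2\|\tilde b\|\,P(q).
\]
\end{lemma}

\begin{proof}
For real $u,u'$, we have $2|u|+2|u'|-|u+u'|-|u-u'|=2\min\{|u|,|u'|\}$. Hence
\[
2P(q)=\sum_{\ell\in\Z}P_\ell,\qquad\text{where}\quad
P_\ell=\sum_{j:\,|j|\in J}2\min\{|q_\ell|,|q_{\ell-j}|\}.
\]
This vanishes if only exponents divisible by $M$ occur in $q$.

Now fix $k\in\Z$, and let $u_r$ be the $k$-th coefficient of
$z^rb^{(r)}(z^M)\,q$. Then $u_r=\sum_{i\equiv r}\tilde b_iq_{k-i}$ and
$(\tilde bq)_k=\sum_ru_r$, where congruences are modulo $M$. Choose
$i^*\in\{0,\ldots,\deg\tilde b\}$ maximising $|q_{k-i^*}|$. If
$0\le i\le\deg\tilde b$ and $i\not\equiv i^*$, then $|i-i^*|\in J$, and therefore
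$2|q_{k-i}|\le P_{k-i}$. It follows that
\[
\sum_r|u_r|-|(\tilde bq)_k|\le2\sum_{r\not\equiv i^*}|u_r|
\le2\sum_{i\not\equiv i^*}|\tilde b_i||q_{k-i}|
\le\sum_i|\tilde b_i|P_{k-i}.
\]
Summing over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.Poly}]
Take the polynomials of Lemma~\ref{lem.Scalar}, and form $\tilde b$, $J$ and $P$
as in Lemma~\ref{lem.Right}. Consider the inequality
\begin{equation}\label{eq.Mid}
\sum_i\|a^{(i)}(z^M)\,q\|\le\|\tilde bq\|+2\|\tilde b\|\,P(q).
\end{equation}
If \eqref{eq.Many} is valid, then so is \eqref{eq.Mid}, by \eqref{eq.Dilate} and
Lemma~\ref{lem.Right}. Conversely, substituting $q(z^M)$ for $q$ in
\eqref{eq.Mid} gives \eqref{eq.Many}, by \eqref{eq.Interleave} and
$P(q(z^M))=0$.

Let $c=8\|\tilde b\|\,|J|$, where $|J|$ is the cardinality of $J$. As $M\ge2$ and
$\tilde b$ is non-constant, we have $1\in J$ and $c>0$. We rewrite \eqref{eq.Mid}
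as
\[
\sum_i\|a^{(i)}(z^M)\,q\|
+2\|\tilde b\|\sum_{j\in J}\Big(\|(1+z^j)q\|+\|(1-z^j)q\|\Big)
\le\|\tilde bq\|+\|cq\|.
\]
The left-hand side has $I'=I+2|J|$ terms of the form $\|pq\|$. We merge them by
Lemma~\ref{lem.Left} and divide by $c$. The result is an inequality
\eqref{eq.Main} that holds if and only if $n\notin H$. Here
$b=\tilde b(z^{I'})/c$ is independent of $n$, while $a$ is computable from $n$
and its degree is bounded independently of $n$. We let $m$ bound both degrees.

Finally, if \eqref{eq.Main} fails, then by continuity it fails for a rational
$q$. The negative instances are thus recursively enumerable.
\end{proof}

\section{Undecidability for Cascades of Two Contracts}\label{sec.Cascades}

We now return to Problems~\ref{prob.Refine}--\ref{prob.Elim}. Throughout this
section, $m$ and $b$ are those of Theorem~\ref{thm.Poly}, and $a$ ranges over the
rational polynomials of degree at most $m$.

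\subsection{Refinement}

\begin{theorem}\label{thm.Refine}
Let $\C_\star=\Cb\otimes\C(b,1)$, a fixed receptive cascade of two LTI contracts
with scalar signals. Let $\Pi_a$ be the FIR filter $d\mapsto a*d$. Given $a$,
deciding each of the following statements is $\Pi^0_1$-complete:
\[
\text{i) }\ \C(a,0)\preccurlyeq\C_\star,\qquad
\text{ii) }\ \Cb\otimes\C(a,0)\preccurlyeq\C_\star,\qquad
\text{iii) }\ \Pi_a\vDash\C_\star.
\]
\end{theorem}

\begin{proof}
All contracts involved have the assumptions $\B$. A pair $(d,y)$ meets the
guarantees of $\C_\star$ if and only if some $v\in\B$ has
$|y(k)-(b*v)(k)|\le1$ for all $k\ge m$. This condition depends only on the values
of $y$ at times $k\ge m$. In each of i)--iii), as the input ranges over $\B$,
these values range over those of the signals $a*d$ with $d\in\B$. By
Lemma~\ref{lem.Dual}, each statement is equivalent to \eqref{eq.Main}, and
Theorem~\ref{thm.Poly} applies.
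\end{proof}

In contrast, $\C_\star\preccurlyeq\Ct$ is decided by LP for every LTI contract
$\Ct$ with assumptions $\B$, see Remark~\ref{rem.Forward}. The theorem also rules
out two natural ways around the difficulty.

\begin{corollary}\label{cor.NoAlgebra}
No class of finitely described contracts has all three of the following
properties: LTI contracts can be effectively translated into it, an equivalent
description of the cascade of two of its members can be computed, and refinement
in it is decidable. Furthermore, no system of finite, algorithmically checkable
certificates is both sound and complete for statement i) of
Theorem~\ref{thm.Refine}.
\end{corollary}

\begin{proof}
Such a class would decide statement i). Such certificates would make its
positive instances recursively enumerable.
\end{proof}

In particular, every computable hierarchy of sound LP or semidefinite tests
misses some true refinement of $\C_\star$ at all of its levels.

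\subsection{Exactness of Vertical Contracts}

\begin{theorem}\label{thm.Exact}
Given $a$, one can compute an LTI contract $\C_a$ of depth $2m+1$ such that
$\Cb\otimes\C_a$ is a receptive cascade, its three signals are scalar and bounded
by one, and $\Cb\otimes\C_a\preccurlyeq\Cb$. Deciding whether
$\Cb\otimes\C_a\equiv\Cb$ is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
Let $L=\|a\|+\|b\|$, $\hat a=L+z\,a(z^2)$ and $\hat b=b(z^2)$. The contract
$\C_a$ assumes $v\in\B$ and guarantees
\[
|y(k)|\le1\quad(k\ge0),\qquad
|(\hat a*y)(k)-(\hat b*v)(k)|\le L+1\quad(k\ge2m+1).
\]
If $v$ and the past values of $y$ are bounded by one, then the choice $y(k)=0$
gives $|(\hat a*y)(k)-(\hat b*v)(k)|\le\|a\|+\|b\|=L$. The cascade is therefore
receptive. It refines $\Cb$ because it guarantees $y\in\B$.

The reverse refinement holds if and only if every $y\in\B$ meets the second
guarantee together with some $v\in\B$. By Lemma~\ref{lem.Dual} at depth $2m+1$,
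this means that $\|\hat aq\|\le\|\hat bq\|+(L+1)\|q\|$ is valid. By
Lemma~\ref{lem.Left} with $I=2$, the latter is equivalent to the validity of
\[
\|Lq\|+\|aq\|\le\|bq\|+\|(L+1)q\|,
\]
which is \eqref{eq.Main}.
\end{proof}

\subsection{Elimination of Internal Signals}

To treat Problem~\ref{prob.Elim}, we add an internal signal that remembers and
amplifies any violation of the tolerance. Deriving undecidability of a structural
property from that of universality follows the pattern of Greibach's theorem on
formal languages \citep{Greibach1968}.

\begin{theorem}\label{thm.Elim}
Given $a$, one can compute a receptive cascade $\C_1\otimes\C_2$ of LTI contracts
of depth at most $m$, with scalar input and output and two internal scalar
signals, one of them unbounded, such that the following hold:
\begin{itemize}
\item[i)] If \eqref{eq.Main} holds, the cascade is equivalent to the memoryless
LTI contract that assumes $d\in\B$ and guarantees $y(k)\ge0$ for all $k$.
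\item[ii)] Otherwise, there is $d^*\in\B$ such that every $y$ with
$(d^*,y)\in\Omega_\otimes$ tends to infinity, while every LTI contract
$(\B,\Omega')$ refined by the cascade allows a pair $(d^*,y^*)\in\Omega'$ with
$y^*$ finitely supported.
\end{itemize}
In particular, Problem~\ref{prob.Elim} is undecidable.
\end{theorem}

\begin{proof}
The contract $\C_1$ has input $d$ and output $(v,w)$. It assumes $d\in\B$ and
guarantees
\begin{gather*}
|v(k)|\le1,\quad w(k)\ge0\quad(k\ge0),\qquad w(k)\ge2w(k-1)\quad(k\ge1),\\
|(a*d)(k)-(b*v)(k)|\le1+w(k)\quad(k\ge m).
\end{gather*}
The contract $\C_2$ assumes $v\in\B$ and guarantees $y(k)\ge w(k)$ for all $k$.
Both are receptive, as $w(k)$ and $y(k)$ can be taken large.

If \eqref{eq.Main} holds, Lemma~\ref{lem.Dual} allows $w=0$ for every $d\in\B$.
Every non-negative $y$ is then allowed, and no other, which proves i).

Otherwise, Lemma~\ref{lem.Dual} gives $d^*\in\B$, vanishing from some time $K$
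on, for which $w=0$ is impossible. Every $w$ allowed for $d^*$ is then positive
at some time and at least doubles at each later step, so $y$ tends to infinity.
Now let the cascade refine an LTI contract $(\B,\Omega')$ of depth $m'$. Put
$y^\circ(k)=2^k\|a\|$, and let $y^*$ equal $y^\circ$ before time $K+m'$ and zero
from then on. We have $(d^*,y^\circ)\in\Omega_\otimes$, using $v=0$ and
$w=y^\circ$. We also have $(0,y^*)\in\Omega_\otimes$, using $v=w=0$. Both pairs
thus lie in $\Omega'$. On the window $k-m',\ldots,k$, the pair $(d^*,y^*)$ agrees
with the first of them if $k<K+m'$, and with the second otherwise. Hence
$(d^*,y^*)\in\Omega'$, which proves ii).

Equivalent contracts have the same assumptions. In case ii), the cascade is
therefore not equivalent to any LTI contract, and the last claim follows from
Theorem~\ref{thm.Poly}.
\end{proof}

\section{Verification with a Margin}\label{sec.Margin}

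In this section, we show that Theorem~\ref{thm.Refine} depends on asking for an
exact answer.

\subsection{Finite-Horizon Tests}

For polynomials $a,b$ of degree at most $m$, let $\varepsilon_*$ be the supremum
of $(\|aq\|-\|bq\|)/\|q\|$ over all $q\ne0$. By Lemma~\ref{lem.Dual}, for
$\varepsilon\ge0$ we have $\C(a,0)\preccurlyeq\Cb\otimes\C(b,\varepsilon)$ if and
only if $\varepsilon\ge\varepsilon_*$. Let $\varepsilon_\ell$ be the same
supremum restricted to $\deg q<\ell$. For rational data, it is computed by
finitely many LPs: normalise $\|q\|=1$, and enumerate the signs of the
coefficients of $q$, $aq$ and $bq$. A routine averaging argument bounds the
error.

\begin{proposition}\label{prop.Margin}
For all $\ell\ge1$, we have
$\varepsilon_\ell\le\varepsilon_*\le\varepsilon_\ell+m\|b\|/\ell$.
\end{proposition}

\begin{proof}
Only the second inequality needs proof. For $\tau\in\{0,\ldots,\ell-1\}$, cut
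$\Z$ into blocks of length $\ell$ starting at the integers congruent to $\tau$
modulo $\ell$, and split $q=\sum_iq^{[i]}$ accordingly. Then
\[
\|aq\|\le\sum_i\|aq^{[i]}\|\le\sum_i\|bq^{[i]}\|+\varepsilon_\ell\|q\|.
\]
If $k-m,\ldots,k$ lie in one block, then $\sum_i|(bq^{[i]})_k|=|(bq)_k|$. For each
$k$, this fails for at most $m$ values of $\tau$, and for those values the sum is
at most $\sum_r|b_r||q_{k-r}|$. The average of $\sum_i\|bq^{[i]}\|$ over $\tau$ is
thus at most $\|bq\|+m\|b\|\|q\|/\ell$.
\end{proof}

\begin{example}
Let $m=1$, $b=1+z$, and let $a$ be a constant $\alpha>0$. The number $\|bq\|$ is
the total variation of the finitely supported sequence $(-1)^iq_i$. Hence
$\|bq\|\ge2\max_i|q_i|\ge2\|q\|/\ell$ whenever $\deg q<\ell$, with equality for
$q=\sum_{i<\ell}(-z)^i$. It follows that $\varepsilon_\ell=\alpha-2/\ell$ and
$\varepsilon_*=\alpha$, so the bound of Proposition~\ref{prop.Margin} is
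attained. For $\alpha=1+2/\ell$, the refinement
$\C(a,0)\preccurlyeq\Cb\otimes\C(b,1)$ is false, although no $\ell$ consecutive
output samples reveal this.
\end{example}

\subsection{Discussion}

By Proposition~\ref{prop.Margin}, an algorithm can approximate the smallest
admissible tolerance to any prescribed accuracy. By Theorem~\ref{thm.Refine}, no
algorithm can decide whether it is at most one. Theorem~\ref{thm.Elim} shows that
for general LTI contracts, an unstable internal signal can turn this distinction
into an unbounded difference between the outputs allowed for one input.

Our results do not affect the algorithms of \citet{Sharf2022}. A modified network
can still be verified against an LTI contract $\Ct$ whenever their assumptions
hold. The results do show that the LTI form of $\Ct$ is essential to that
method. A hierarchical design can keep to LP by stating an LTI contract for each
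subsystem. It cannot in general use the composition itself as the
specification, nor determine whether the stated contract has lost information.

\section{Conclusion}

We showed that refinement of a composition of LTI contracts is undecidable,
already for one fixed receptive cascade of two components with scalar signals.
Exactness of vertical contracts is undecidable for bounded scalar cascades, and
the existence of an equivalent LTI contract is undecidable once two internal
signals are allowed, one of them unbounded. All three results come from an
$\ell_1$ inequality between two convolutions, which can nevertheless be tested up
to any positive margin. Two questions remain open here. The first is the
smallest depth at which scalar cascades become undecidable. The second is whether
the inequality $\|aq\|\le\|bq\|$, which corresponds to zero tolerance, is
decidable.

\appendix
\section{Proof of Lemma~\ref{lem.Orbit}}\label{app.Orbit}

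\begin{proof}
As $H$ is recursively enumerable and infinite, some counter machine, started with
zero counters, runs forever and lists exactly the elements of $H$. We add three
counters $c_1,c_2,c_3$, with initial values $0,0,1$. The counter $c_3$ is never
changed. Whenever an element $j$ is listed, the machine performs the following
four phases in unit steps, using auxiliary counters: it raises $c_2$ to $j^2$,
raises $c_1$ to $j$, lowers $c_1$ to $0$, and lowers $c_2$ to $0$. The counters
$c_1,c_2$ are not used otherwise. Thus $c_2\ge c_1^2$ at all times, and for
$n\ge1$, the pair $(c_1,c_2)$ takes the value $(n,n^2)$ at some time if and only
if $n\in H$. Moreover,
\[
2n\,c_1-c_2-(n^2-1)\,c_3=1-(c_1-n)^2-(c_2-c_1^2),
\]
and this integer is positive exactly when $(c_1,c_2)=(n,n^2)$.

We encode a configuration by a vector $\xi$ listing the counters, starting with
$c_1,c_2,c_3$, followed by one entry $e_\iota$ for each instruction $\iota$. The
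entry $e_\iota$ equals one for the current instruction and zero for the others.
The initial vector $\xi^0$ has entries in $\{0,1\}$. An increment instruction
$\iota$ has one transition, whose indicator is $e_\iota$. An instruction $\iota$
testing the counter $c_i$ has two transitions. The indicator of its zero branch
is $(e_\iota-c_i)_+$, and that of its other branch is
$e_\iota-(e_\iota-c_i)_+$. Each transition adds a fixed integer vector to $\xi$.
The next configuration is therefore $A_0\xi+B_0(C\xi)_+$, for suitable integer
matrices $A_0,B_0,C$.

Finally, take $A=\kappa A_0$ and $B=\kappa B_0$, with a rational $\kappa>0$ so
small that $|A|+|B||C|\le\frac12$ and $|B|\le\frac12$. By positive homogeneity,
$\xi^t$ is $\kappa^t$ times the configuration at time $t$. Its entries are thus
non-negative, and the sign of the linear form in the lemma is unchanged. As
$|\Phi(\xi)|\le\frac12|\xi|$, the entries are also at most one.
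\end{proof}

\begin{thebibliography}{99}

\bibitem[Benveniste et~al.(2018)]{Benveniste2018}
Benveniste, A., Caillaud, B., Nickovic, D., Passerone, R., Raclet, J.-B.,
Reinkemeier, P., et~al. (2018).
Contracts for system design.
\emph{Foundations and Trends in Electronic Design Automation}, 12(2-3):124--400.

\bibitem[Borisevich(2026)]{Borisevich2026}
Borisevich, A. (2026).
A categorical approach to four problems in control theory.
\emph{arXiv preprint arXiv:2611.37540}.

\bibitem[Erd\H{o}s and Tur\'an(1941)]{Erdos1941}
Erd\H{o}s, P. and Tur\'an, P. (1941).
On a problem of Sidon in additive number theory, and on some related problems.
\emph{J. London Math. Soc.}, 16:212--215.

\bibitem[Fijalkow et~al.(2019)]{Fijalkow2019}
Fijalkow, N., Ouaknine, J., Pouly, A., Sousa-Pinto, J., and Worrell, J. (2019).
On the decidability of reachability in linear time-invariant systems.
In \emph{Proc. 22nd Int. Conf. Hybrid Syst.: Comput. Control}.

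\bibitem[Froese et~al.(2025)]{Froese2025}
Froese, V., Grillo, M., Hertrich, C., and Stargalla, M. (2025).
Parameterized hardness of zonotope containment and neural network verification.
\emph{arXiv preprint arXiv:2509.22849}.

\bibitem[Greibach(1968)]{Greibach1968}
Greibach, S. (1968).
A note on undecidable properties of formal languages.
\emph{Math. Systems Theory}, 2:1--6.

\bibitem[Heemels et~al.(2001)]{Heemels2001}
Heemels, W.~P. M.~H., De~Schutter, B., and Bemporad, A. (2001).
Equivalence of hybrid dynamical models.
\emph{Automatica}, 37(7):1085--1091.

\bibitem[Incer et~al.(2023)]{Incer2023}
Incer, I., Badithela, A., Graebener, J., et~al. (2023).
Pacti: Scaling assume-guarantee reasoning for system analysis and design.
\emph{arXiv preprint arXiv:2303.17751}.

\bibitem[Koiran et~al.(1994)]{Koiran1994}
Koiran, P., Cosnard, M., and Garzon, M. (1994).
Computability with low-dimensional dynamical systems.
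\emph{Theor. Comput. Sci.}, 132:113--128.

\bibitem[Kulmburg and Althoff(2021)]{Kulmburg2021}
Kulmburg, A. and Althoff, M. (2021).
On the co-NP-completeness of the zonotope containment problem.
\emph{Eur. J. Control}, 62:84--91.

\bibitem[L\"ofberg(2026)]{Lofberg2026}
L\"ofberg, J. (2026).
The global asymptotic stability problem for linear MPC is undecidable.
\emph{arXiv preprint arXiv:2609.09930}.

\bibitem[Minsky(1967)]{Minsky1967}
Minsky, M.~L. (1967).
\emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

\bibitem[Monniaux(2026)]{Monniaux2026}
Monniaux, D. (2026).
The existence of polyhedral invariants is undecidable for linear systems.
\emph{arXiv preprint arXiv:2609.31146}.

\bibitem[Sadraddini and Tedrake(2019)]{Sadraddini2019}
Sadraddini, S. and Tedrake, R. (2019).
Linear encodings for polytope containment problems.
\emph{arXiv preprint arXiv:1903.05214}.

\bibitem[Shali et~al.(2022)]{Shali2022}
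Shali, B.~M., Heidema, H.~M., van~der Schaft, A.~J., and Besselink, B. (2022).
Series composition of simulation-based assume-guarantee contracts for linear
dynamical systems.
\emph{arXiv preprint arXiv:2209.01844}.

\bibitem[Sharf et~al.(2021a)]{SharfADHS}
Sharf, M., Besselink, B., Molin, A., Zhao, Q., and Johansson, K.~H. (2021a).
Assume/guarantee contracts for dynamical systems: Theory and computational
tools.
In \emph{Proc. 7th IFAC Conf. Anal. Des. Hybrid Syst.}

\bibitem[Sharf et~al.(2021b)]{SharfPerturbed}
Sharf, M., Besselink, B., and Johansson, K.~H. (2021b).
Verifying contracts for perturbed control systems using linear programming.
\emph{arXiv preprint arXiv:2111.01259}.

\bibitem[Sharf et~al.(2022)]{Sharf2022}
Sharf, M., Besselink, B., and Johansson, K.~H. (2022).
Contract composition for dynamical control systems: Definition and verification
using linear programming.
\emph{arXiv preprint arXiv:2211.01298}.

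\bibitem[Siegelmann and Sontag(1995)]{Siegelmann1995}
Siegelmann, H.~T. and Sontag, E.~D. (1995).
On the computational power of neural nets.
\emph{J. Comput. Syst. Sci.}, 50(1):132--150.

\bibitem[Villanueva and Houska(2026)]{Villanueva2026}
Villanueva, M.~E. and Houska, B. (2026).
Verifying control invariance of H-polytopes is coNP-complete.
\emph{arXiv preprint arXiv:2610.36773}.

\bibitem[Willems(1972)]{Willems1972}
Willems, J.~C. (1972).
Dissipative dynamical systems part I: General theory.
\emph{Archive for Rational Mechanics and Analysis}, 45(5):321--351.

\bibitem[Willems(1991)]{Willems1991}
Willems, J.~C. (1991).
Paradigms and puzzles in the theory of dynamical systems.
\emph{IEEE Trans. Autom. Control}, 36(3):259--294.

\end{thebibliography}

\end{document}
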